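# Parallel Probe Belief Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a chain of length n, every schedule of belief propagation updates on p processors takes time Ω(n/p + τ), where τ is the distance that information must travel. We show that the dependence on τ disappears if the same message routine may also be applied to random vectors. Consider an acyclic factor graph with arbitrary alphabets and evidence, in which the entries of each factor are positive and within a ratio $e^L$ of one another. Using only the message routine, and exact arithmetic, our randomized algorithm computes all marginals and the partition function to relative error ε with high probability. It takes $\tilde O(L)$ rounds and $\tilde O(L)$ message computations per factor. The hidden factors are polylogarithmic in the model size, the alphabet size, L and 1/ε. Both randomness and nonnegativity are necessary. If the alphabet is large compared with n times the number of message computations per factor, deterministic algorithms need n rounds even when L = O(log n). Randomized algorithms need n rounds in that regime if factors may have negative entries.

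**Keywords:** Parallel Algorithms, Belief Propagation, Round Complexity, Junction Trees

## 1. Introduction

A useful parallel inference algorithm must have a short sequential critical path and do little more work than the best sequential algorithm. Gonzalez, Low and Guestrin (2009) showed how sharply these goals conflict for belief propagation. Counting each message computation as one operation, they proved that scheduling a chain on p processors takes time $\Theta(n/p+\tau_\epsilon)$. Here $\tau_\epsilon$ is the distance beyond which evidence changes a message by at most ε. Their Splash algorithm attains this bound. When interactions are strong, $\tau_\epsilon$ is of order n, and additional processors give only a constant speedup.

The classical way around this obstacle is to multiply factors together. That requires opening up the factors, and it replaces matrix-vector products by matrix-matrix products. With A states per variable, the cost of an edge rises from $A^2$ to $A^3$ with standard multiplication. The loss is greater when the factors have structure that makes messages cheap, because products of factors rarely keep that structure.

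We ask whether the bottleneck persists if factors are used only to compute messages, but the inputs to these computations may be chosen freely. We call such inputs *probes*. For deterministic algorithms on large alphabets, the bottleneck persists. For randomized algorithms it does not. If the entries of each factor are positive and within a ratio $e^L$, inference on any acyclic factor graph takes the time of

$$\tilde O\big(L\,(n/p+1)\big)$$

message computations. A polynomial ratio, L = O(log n), already allows $\tau_\epsilon=\Theta(n)$. On such models the sequential component falls from linear to polylogarithmic, at a polylogarithmic cost in work.

Our contributions are:

- A lower bound of n rounds for deterministic algorithms with k message computations per factor, when A ≥ 24nk, and a similar bound for randomized algorithms on signed factors (Sec. 4).
- A correction operation for products of stochastic matrices that converges geometrically, with no mixing assumption and no access to matrix entries (Sec. 5).
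- The Probe belief propagation algorithm for chains (Sec. 6) and acyclic factor graphs (Sec. 7). Theorem 7.2 is the main result.
- For positive factors of polynomially bounded ratio, algorithms with nearly linear work and polylogarithmic depth for convolution chains and for junction trees of bounded-degree models, and a distributed algorithm for chains (Sec. 8).

## 2. Computational Model

We use a shared memory machine with concurrent reads. Exact real arithmetic, comparisons, and draws of uniform or mean-one Poisson variables have unit cost. *Work* is the total number of operations, and *depth* is the length of the longest chain of dependent operations.

Factors are accessed only through the calls defined in Sec. 3.1. A *round* is a batch of calls whose inputs depend only on earlier rounds and on the algorithm's random choices. On p processors, C calls in r rounds take the time of at most C/p + r calls.

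## 3. Graphical Models

### 3.1 Belief Propagation

We consider distributions

$$\mathbf P(x)=\frac1Z\prod_i\phi_i(x_i)\prod_\psi\psi(x_{\Gamma_\psi})$$

whose factor graph is a tree. There are n nonnegative factors ψ, each on at least two variables, and Γ denotes the set of neighbors. Variable i has $A_i\ge2$ states. Its evidence $\phi_i$ is an explicitly given nonzero, nonnegative vector. Products of vectors are entrywise.

The unnormalized messages satisfy

$$m_{\psi\to i}(x_i)=\sum_{x_{\Gamma_\psi\setminus i}}\psi(x_{\Gamma_\psi})\prod_{j\in\Gamma_\psi\setminus i}m_{j\to\psi}(x_j),\qquad m_{j\to\psi}=\phi_j\prod_{\chi\in\Gamma_j\setminus\psi}m_{\chi\to j}.\tag{3.1}$$

They determine the marginals and Z through $Z\,\mathbf P(x_i)=\phi_i(x_i)\prod_{\psi\in\Gamma_i}m_{\psi\to i}(x_i)$.

A **call** to ψ supplies a vector $z_j$ for each $j\in\Gamma_\psi$. It returns all outbound messages of ψ, computed by Eq. (3.1) with $z_j$ in place of $m_{j\to\psi}$.

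Let $N=\sum_\psi\sum_{j\in\Gamma_\psi}A_j$ be the total length of the messages. Let W ≥ N be the work of calling every factor once, and let D be the largest depth of a call. Sequential belief propagation calls each factor twice and does O(W) work.

### 3.2 Range

Our one numerical parameter is a logarithmic form of the dynamic range used by Ihler et al. (2005).

**Definition 3.1 (Range)** *The range of a positive vector h is $\ln(\max h/\min h)$. A model has range at most L if every factor-to-variable message is positive and has range at most L, both in the model and in each model obtained by deleting one factor.*

If every factor is positive with $\max\psi/\min\psi\le e^L$, then Eq. (3.1) shows that the model has range at most L, whatever the evidence and degrees. The more general definition also covers junction trees, whose consistency constraints contain zeros.

### 3.3 Earlier Approaches to Parallel Inference

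Gonzalez et al. (2009) and Aksenov et al. (2020) schedule ordinary message updates, so they are subject to the $\tau_\epsilon$ bound. Pennock (1998) obtains depth O(w log n) on junction trees with $nq^{3w}$ processors, where cliques have w variables with q states each. Hassan et al. (2021) obtain logarithmic depth on hidden Markov models by a parallel scan. Both methods multiply factors together. Parallel particle smoothers (Corenflos et al., 2022) avoid such products but converge at a Monte Carlo rate.

The closest technical precedents are directed Laplacian solvers (Cohen et al., 2017) and high precision estimators for random walks (Ahmadinejad et al., 2020; Chen et al., 2023). They combine coarse approximations on dyadic time intervals with iterative refinement, and measure error against the energy that a walk dissipates. We use the same plan in Sec. 5.2. Those methods operate on explicitly given graphs that are Eulerian or have been rescaled to be so. Our correction operation needs neither the entries nor such a scaling.

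Estimating a correction from its residual by simulation is due to Halton (1962). Our sampler is a version, for nonnegative vectors, of precision sampling (Andoni et al., 2011) and perfect $L_p$ sampling (Jayaram and Woodruff, 2018).

## 4. Lower Bounds on Chains

The bound of Gonzalez et al. (2009) concerns schedules of ordinary updates. We first show that arbitrary probes and unlimited side computation are not enough to escape it. The proofs use the resisting-oracle method, as in Nemirovski (1994). The chain has variables $X_0,\dots,X_n$, each with A states, and $\psi_t$ joins $X_{t-1}$ to $X_t$.

### 4.1 Deterministic Probes

**Theorem 4.1 (Deterministic Lower Bound)** *Let k ≥ 1 and A ≥ 24nk. Suppose a deterministic algorithm calls each factor at most k times. Suppose also that it finds the marginal of $X_n$ within $L_1$ error 1/2 on every chain whose factor entries lie in [1/(4n), 2]. Then it uses at least n rounds on some such chain.*

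**Proof** Put θ = 1 − 1/(4n). We construct vectors $v_t\in[-1,1]^A$ orthogonal to **1** and set

$$\phi_0=\mathbf 1+v_0,\qquad \psi_t(x,y)=1+\theta\,v_{t-1}(x)v_t(y).$$

All other evidence is uniform.

Choose $v_0$ at the start. Choose $v_j$ after the calls of round j have been submitted but before they are answered. Take $v_j$ to be a vertex of the polytope of vectors in $[-1,1]^A$ that are orthogonal to **1** and to every probe submitted so far on $X_j$. There are at most 2k + 1 equality constraints, so all but 2k + 1 coordinates of $v_j$ equal ±1. Hence

$$\|v_j\|_1\ge\|v_j\|_2^2\ge A\big(1-\tfrac1{8n}\big).$$

In round j, answer calls to $\psi_1,\dots,\psi_j$ truthfully. Answer calls to $\psi_t$ with t > j as though $\psi_t\equiv1$. These answers are also correct, because $v_{t-1}$ and $v_t$ will be orthogonal to the probes concerned.

If the algorithm stops before round n, choose the remaining vectors by the same rule. Replacing $v_n$ by $-v_n$ then changes no answer. By Eq. (3.1), the marginals of $X_n$ in the two models are $(\mathbf 1\pm cv_n)/A$, where $c=\theta^n\prod_{t<n}(\|v_t\|_2^2/A)$. Their $L_1$ distance is at least

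$$2\big(1-\tfrac1{4n}\big)^n\big(1-\tfrac1{8n}\big)^{n+1}\ge2\cdot\tfrac34\cdot\tfrac34>1.$$

No output is within 1/2 of both. ■

These chains have range at most ln(8n). Appending constant factors to a hard chain of length τ gives arbitrarily long chains with $\tau_\epsilon=O(\tau)$ on which computing all marginals takes τ rounds.

### 4.2 Signed Factors

The message equations also make sense for signed factors, as in tensor network contraction. In that setting randomness does not help.

**Theorem 4.2 (Signed Lower Bound)** *Let $M_1,\dots,M_n$ be independent, uniformly random orthogonal A × A matrices. Let $h_0$ be a fixed unit vector and $h_t=M_th_{t-1}$. A call to $M_t$ returns $M_ta$ and $M_t^\top b$ for chosen a and b. If a randomized algorithm makes at most k < A/2 calls per matrix in fewer than n rounds, its output satisfies*

$$\mathbf E\|\hat h-h_n\|_2^2\ge1-\frac{2kn}{A-2k}.$$

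**Proof** Fix the algorithm's random choices, and reveal $M_j$ to it at the end of round j. Let $\mathcal F_j$ be its information at that point.

For t > j, the answers so far specify $M_t$ on the span of the submitted vectors a and the returned vectors $M_t^\top b$. Let $\Pi_t^j$ be the orthogonal projection onto this span, which has rank at most 2k. By invariance of the uniform measure and induction on rounds, the matrices $M_t$ with t > j are independent given $\mathcal F_j$. Each is a uniformly random isometry from the complement of its span to the complement of the image of that span. Therefore

$$y_t:=\mathbf E[h_t\mid\mathcal F_{t-1}]=M_t\Pi_t^{t-1}h_{t-1},\qquad y_1=0.$$

Given $\mathcal F_{t-1}$, the vector $h_t-y_t$ has norm at most one, and its law is orthogonally invariant in a subspace of dimension at least A − 2k. It is conditionally independent of $\Pi_{t+1}^t$, which is determined by $\mathcal F_{t-1}$ and $M_{t+1}$. Thus

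$$\mathbf E\|y_{t+1}\|_2^2=\mathbf E\|\Pi_{t+1}^th_t\|_2^2\le\mathbf E\|y_t\|_2^2+\frac{2k}{A-2k}.$$

The output is $\mathcal F_{n-1}$-measurable, so its mean squared error is at least $1-\mathbf E\|y_n\|_2^2$. ■

## 5. The Probe and Correct Operations

Our algorithm must therefore use both randomness and nonnegativity. We begin with stochastic matrices, meaning nonnegative matrices whose rows sum to one.

### 5.1 The Probe Operation

One small batch of matrix-vector products yields a sample from every row at once.

**Lemma 5.1 (Sampling by Probes)** *Let P be a stochastic A′ × A matrix with A ≥ 2, and let 0 < η ≤ 1/2. One round of $O(\log^3(A/\eta))$ products Pz, with z ≥ 0, produces a map σ from rows to columns. With probability at least 1 − A′η, this map equals a random map $\sigma^*$ for which*

$$\Pr[\sigma^*(x)=y]=P(x,y)\quad\text{for all }x,y.\tag{5.1}$$

*The remaining work is $O((A+A')\log^3(A/\eta))$ and the remaining depth is $O(\log(A/\eta))$.*

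Samples from different rows may be dependent. This will not matter.

**Proof** Put $H=\lceil100\ln A\,\ln(3/\eta)\rceil$ and $B=\lceil\log_{5/4}(3H/\eta)\rceil$. We run H independent trials.

*One trial.* Place an independent Poisson(1) number of points at each column. Give every point an independent uniform number s ∈ (0,1] and B independent fair bits. For a row q = P(x,·), a point at column y has *weight* $q_y/s$.

For any set of points, let z(y) be the sum of 1/s over its points at column y. Then Pz lists the weight of that set for all rows simultaneously. We use such products to measure the total weight S, the two parts into which each random bit splits S, and the two parts into which each binary digit of the column index splits S.

Row x *accepts* the trial if S ≥ 2 and each of the B random splits has a part of weight at least 0.9S. It then decodes a column by taking the heavier value of each binary digit. We set σ(x) to the column decoded in the first accepted trial. If this does not give a column, σ(x) is arbitrary.

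*The law of a good trial.* Call a trial *good* for x if it is accepted and some point has weight greater than S/2. A good trial decodes the column of that point.

Let F(w) be the probability that adding a point of weight w, with fresh bits, to a trial gives an accepted trial in which the new point has more than half the weight. The function F depends on q but not on the column of the new point. It vanishes for w ≤ 1. The Mecke formula for a Poisson process Ξ with intensity ν (Last and Penrose, 2017, Ch. 4) states that

$$\mathbf E\sum_{\omega\in\Xi}f(\omega,\Xi\setminus\omega)=\int\mathbf Ef(\omega,\Xi)\,d\nu(\omega)\qquad(f\ge0).$$

At most one point has more than half the weight, and $q_y\le1$. Hence

$$\Pr[\text{good, with column }y]=\int_0^1F(q_y/s)\,ds=\gamma q_y,\qquad\gamma:=\int_1^\infty\frac{F(w)}{w^2}\,dw.$$

A good trial therefore returns an exact sample from q.

*The probability of a good trial.* The number of points of weight greater than one is Poisson with mean $\sum_yq_y=1$. The other points are independent of these, and their expected total weight is $\sum_yq_y\ln(1/q_y)\le\ln A$. So S ≤ 2 ln A with probability at least 1/(2e). It follows that F(w) ≥ 1/(2e) for w ≥ 18 ln A, and so γ ≥ 1/(100 ln A).

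*Failures.* Extend the trials to an infinite sequence, and let $\sigma^*(x)$ be the column of the first good trial. Then Eq. (5.1) holds. The first H trials contain no good one with probability at most η/3.

Suppose no point of a trial has weight above S/2. The difference between the two parts of a random split then has second moment at most $S^2/2$. It reaches 0.8S in absolute value with probability less than 4/5. So the probability that one of the H trials is accepted without being good is at most $H(4/5)^B\le\eta/3$.

Finally, we return an arbitrary map if the trials contain more than 2HA points in total. This has probability at most $e^{-HA/3}\le\eta/3$. A union bound over rows gives the stated probability. The costs follow because each trial uses O(B + log A) probes. ■

### 5.2 The Correct Operation

Let $P_t$ be a stochastic $S_t\times S_{t-1}$ matrix for t = 1,…,n, where the $S_t$ are finite sets. Given $u_0$, we want all the vectors $u_t=P_tu_{t-1}$. Write $P_{t,a}=P_t\cdots P_{a+1}$, with $P_{t,t}=I$.

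Let π(t) be t with its lowest nonzero binary digit cleared, and let $I_t=(\pi(t),t]$. The *ancestors* of t are the positive terms of t, π(t), π(π(t)), …. With $\ell=\lfloor\log_2n\rfloor+1$, each index has at most ℓ ancestors. We use two further facts about binary expansions.

- **(a)** Each index lies in at most ℓ intervals $I_t$, because intervals of equal length are disjoint.
- **(b)** If 0 < π(t) ≤ s < t, then π(t) is an ancestor of s.

> **Algorithm 1: Correct(v)**, where $v_0=u_0$ and K = 10ℓ
>
> 1. Compute the residuals $r_t=P_tv_{t-1}-v_t$ for all t ≥ 1.
> 2. For all t ≥ 1 and i ≤ K, draw independent maps $\sigma_t^i:S_t\to S_{t-1}$ that satisfy Eq. (5.1) for $P_t$.
> 3. For $x\in S_t$, follow the trajectory $x_t=x$, $x_{s-1}=\sigma_s^i(x_s)$. Record $\mathrm{end}_t^i(x)=x_{\pi(t)}$ and $\mathrm{sum}_t^i(x)=\sum_{s\in I_t}r_s(x_s)$.
> 4. Put $c_0=0$ and $c_t=\frac1K\sum_i\big(\mathrm{sum}_t^i+c_{\pi(t)}\circ\mathrm{end}_t^i\big)$.
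> 5. Return v + c.

Each $I_t$ is a dyadic interval. Step 3 builds the tables of all dyadic intervals by doubling. If $I=(a,a']$ has midpoint b, then

$$\mathrm{end}_I=\mathrm{end}_{(a,b]}\circ\mathrm{end}_{(b,a']},\qquad \mathrm{sum}_I=\mathrm{sum}_{(b,a']}+\mathrm{sum}_{(a,b]}\circ\mathrm{end}_{(b,a']}.$$

Step 4 proceeds in order of the number of ancestors. Together these steps take $O(K\ell\sum_t|S_t|)$ work and O(ℓ log K) depth.

The next theorem is the center of the analysis. Sampling noise is created in proportion to the variance that the current error loses along the chain. Noise of a given squared norm can lose at most that much variance later, however long the chain is.

**Theorem 5.2 (Geometric Convergence Without Mixing)** *Let $\|u_0\|_\infty\le1$, and start from $v_t=0$ for t ≥ 1. After R independent applications of Correct, every T ≤ n and $x^*\in S_T$ satisfy*

$$\mathbf E\,\big(u_T(x^*)-v_T(x^*)\big)^2\le n\,4^{-R}.$$

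**Proof** *The energy.* Fix T and $x^*$. For t ≤ T, let $\mu_t$ be row $x^*$ of $P_{T,t}$, and put $\|g\|_t^2=\sum_x\mu_t(x)g(x)^2$. Define

$$Q_t(g)=\|g\|_t^2-\|P_{t+1}g\|_{t+1}^2\quad(t<T),\qquad Q_T(g)=\|g\|_T^2=g(x^*)^2.$$

For t < T, $Q_t(g)$ is the variance of g under $P_{t+1}(x,\cdot)$, averaged over $x\sim\mu_{t+1}$. So every $Q_t$ is a nonnegative quadratic form. Telescoping gives, for a ≤ b ≤ T,

$$\sum_{s=a}^{b-1}Q_s(P_{s,a}g)=\|g\|_a^2-\|P_{b,a}g\|_b^2,\qquad\sum_{s=a}^{T}Q_s(P_{s,a}g)=\|g\|_a^2.\tag{5.2}$$

The energy of an error sequence is $\mathcal E(e)=\sum_{t=0}^TQ_t(e_t)$. It is at least $e_T(x^*)^2$, and initially it is at most n. Fix the current error e = u − v, and let d = e − c be the next error. It suffices to prove that $\mathbf E\,\mathcal E(d)\le\mathcal E(e)/4$.

*The noise.* We have $e_0=d_0=0$ and $e_s=r_s+P_se_{s-1}$. Put $\xi_t=d_t-P_{t,\pi(t)}d_{\pi(t)}$. Substituting step 4 shows that $\xi_t(x)$ is the average of U + V over the K trajectories from x, where

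$$U=\sum_{s\in I_t}\big[(P_se_{s-1})(x_s)-e_{s-1}(x_{s-1})\big],\qquad V=d_{\pi(t)}(x_{\pi(t)})-(P_{t,\pi(t)}d_{\pi(t)})(x).$$

Let $\mathcal F_s$ be generated by the maps $\sigma_t^i$ with t ≤ s. Both $d_s$ and $\xi_s$ are $\mathcal F_s$-measurable. Given $\mathcal F_{\pi(t)}$, the K trajectories from x are independent Markov chains with transition matrices $P_s$. Both U and V have conditional mean zero, so $\mathbf E[\xi_t\mid\mathcal F_{\pi(t)}]=0$.

*The new energy is bounded by the noise.* Unrolling the definition of ξ gives $d_s=\sum_aP_{s,a}\xi_a$, summed over the ancestors a of s. If a′ < a are two ancestors, then a′ ≤ π(a). All cross terms therefore have mean zero, and

$$\mathbf E\,Q_s(d_s)=\sum_{a\text{ ancestor of }s}\mathbf E\,Q_s(P_{s,a}\xi_a).\tag{5.3}$$

Sum over s. Nonnegativity of the $Q_s$ and the second identity in Eq. (5.2) give

$$\mathbf E\,\mathcal E(d)\le\sum_{t=1}^T\mathbf E\|\xi_t\|_t^2.\tag{5.4}$$

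*The noise is bounded by the energies.* Start a trajectory from $x\sim\mu_t$, so that $x_s\sim\mu_s$. The terms of U are martingale differences along the trajectory, and hence

$$\mathbf EU^2=\sum_{s\in I_t}Q_{s-1}(e_{s-1}).$$

Write a = π(t). The first identity in Eq. (5.2) gives

$$\mathbf EV^2=\mathbf E\big[\|d_a\|_a^2-\|P_{t,a}d_a\|_t^2\big]=\sum_{s\in I_t}\mathbf E\,Q_{s-1}(P_{s-1,a}d_a)\le\sum_{s\in I_t}\mathbf E\,Q_{s-1}(d_{s-1}).$$

The inequality is trivial if a = 0. Otherwise, by (b), every ancestor of a is an ancestor of s − 1. So $\mathbf E\,Q_{s-1}(P_{s-1,a}d_a)$ is a subsum of the expansion (5.3) of $\mathbf E\,Q_{s-1}(d_{s-1})$.

*Conclusion.* Averaging K conditionally independent centered terms gives $\mathbf E\|\xi_t\|_t^2\le\frac2K(\mathbf EU^2+\mathbf EV^2)$. By Eq. (5.4) and (a),

$$\mathbf E\,\mathcal E(d)\le\frac{2\ell}K\big(\mathcal E(e)+\mathbf E\,\mathcal E(d)\big)=\frac15\big(\mathcal E(e)+\mathbf E\,\mathcal E(d)\big).$$

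The expectation is finite because there are finitely many maps. Rearranging proves the claim. ■

The measures $\mu_t$ occur only in the proof. The algorithm never computes them, so one execution serves every pair $(T,x^*)$.

## 6. Probe Belief Propagation on Chains

General factors are not stochastic. However, the messages of a solved block turn its matrices into stochastic ones, by the classical Doob transform. We use this to merge solved blocks.

For positive vectors, write $f\approx_\beta g$ if $|\ln f-\ln g|\le\beta$ in every coordinate. Let $M_t$ be nonnegative $S_t\times S_{t-1}$ matrices, with all $|S_t|\ge2$. A **β-solution** of the block (a,b] is a sequence of positive vectors with $g_a=\mathbf 1$ and $g_t\approx_\beta M_tg_{t-1}$ for a < t ≤ b.

> **Algorithm 2: ChainProbe**
>
> Solve each block (t−1,t] by computing $M_t\mathbf 1$. Then merge adjacent blocks in pairs, in at most ℓ parallel levels. To merge a solution g′ of (a,b] with a solution g of (b,c]:
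>
> 1. For b < t ≤ c, let $P_t=\mathrm{diag}(M_tg_{t-1})^{-1}\,M_t\,\mathrm{diag}(g_{t-1})$.
> 2. Put $u_b=g'_b$. Approximate $u_t=P_tu_{t-1}$ by $v_t$, using R applications of Correct with maps from Lemma 5.1.
> 3. Return $g'_t$ for t ≤ b and $g_tv_t$ for t ≥ b. The two agree at b.

**Theorem 6.1 (ChainProbe Running Time)** *Let L ≥ 1, 0 < β ≤ 1/(2n) and 0 < δ ≤ 1/2. Suppose that $M_t\cdots M_{a+1}\mathbf 1$ is positive with range at most L for all 0 ≤ a < t ≤ n. Put $N=\sum_t|S_t|$ and $\lambda=\log_2(NL/(\beta\delta))$.*

*With probability at least 1 − δ, ChainProbe returns a β-solution of (0,n]. It uses O((L+λ)λ) rounds and $O((L+\lambda)\lambda^5)$ products with each $M_t$. The remaining work is $O(N(L+\lambda)\lambda^5)$, with depth $O(\lambda^2)$ per round.*

**Proof** We show by induction that after j levels every block has a (jβ/ℓ)-solution.

In a merge, $g'_b\approx_{n\beta}M_b\cdots M_{a+1}\mathbf 1$, so $u_b$ has range at most L + 1. Each $P_t$ is exactly stochastic. Hence every entry of every $u_t$ lies between $\min u_b$ and $\max u_b$.

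Suppose that step 2 has additive error at most $\alpha\max u_b$, where $\alpha=e^{-L-1}\beta/(4\ell)$. Then $v_t\approx_{\beta/(2\ell)}u_t$ for all t. This also gives $P_tv_{t-1}\approx_{\beta/(2\ell)}u_t$, and so $P_tv_{t-1}\approx_{\beta/\ell}v_t$. Consequently

$$M_t(g_{t-1}v_{t-1})=(M_tg_{t-1})(P_tv_{t-1})\approx_{(j+1)\beta/\ell}g_tv_t,$$

which completes the induction.

With the exact maps $\sigma^*$, Theorem 5.2 and Markov's inequality bound the probability that a merge misses this accuracy by $Nn4^{-R}/\alpha^2$. Some R = O(L+λ) makes this at most δ/(2n), and there are fewer than n merges.

The whole execution samples at most ℓRKN rows. Take η = δ/(2ℓRKN) in Lemma 5.1, with fresh randomness for every map. The actual and exact maps then all coincide with probability at least 1 − δ/2. Moreover log(1/η) = O(λ).

A product with $P_t$ costs one product with $M_t$ and two diagonal scalings. Each matrix takes part in at most ℓR applications of Correct. Each application uses one round of $O(K\lambda^3)$ products per matrix. The stated costs follow. ■

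## 7. The Probe Belief Propagation Algorithm

We now return to factor graphs and their parameters from Sec. 3.1. Call a computed factor-to-variable message **β-consistent** if it is $\approx_\beta$ the value that Eq. (3.1) gives from the computed inbound messages.

**Lemma 7.1 (Error Accumulation)** *Suppose that a computed message, and all those on which it depends, are β-consistent. If k factors lie on its sending side, then it is $\approx_{k\beta}$ the true message.*

**Proof** Eq. (3.1) is multilinear in the inbound messages and has nonnegative coefficients. The logarithmic error of the output is therefore at most β plus the sum of the logarithmic errors of the inputs. The sending sides of the inputs are disjoint, so the claim follows by induction. ■

We reduce a tree to chains by the heavy path decomposition (Sleator and Tarjan, 1983). Root the factor graph at a variable. A factor χ is a *child* of ψ if it lies two edges below ψ. Link each factor that has children to a child with the most descendant factors. These links partition the factors into paths.

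The *level* of a path is the number of unlinked parent-child pairs on the way from it to the root. Each such pair at least doubles the number of factors in the subtree, so all levels are at most $\log_2n$.

Write a path as $Y_0,\psi_1,Y_1,\dots,\psi_k,Y_k$, from bottom to top. Here $Y_t$ is the variable just above $\psi_t$, and $Y_0$ is any other variable of $\psi_1$.

> **Algorithm 3: Probe Belief Propagation**, with β = ε/(2n)
>
> 1. For each level in decreasing order, run ChainProbe upward on all its paths to obtain the messages $m_{\psi_t\to Y_t}$.
> 2. For each level in increasing order, run ChainProbe downward on all its paths to obtain the messages $m_{\psi_t\to Y_{t-1}}$. Then call each of their factors once to obtain its remaining outbound messages.
> 3. Multiply the evidence and inbound messages at each variable, and normalize.

**Theorem 7.2 (Main Theorem)** *Consider an acyclic factor graph of range at most L, where L ≥ 1. Let ε, δ ∈ (0,1/2] and $\lambda=\log_2(NL/(\epsilon\delta))$. With probability at least 1 − δ, Algorithm 3 computes every message, every variable marginal and Z to within a factor $e^{\pm\epsilon}$. It accesses the factors only through calls, and it uses*

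$$O\big((L+\lambda)\lambda^2\big)\text{ rounds}\qquad\text{and}\qquad O\big((L+\lambda)\lambda^5\big)\text{ calls per factor}.$$

*Its total work is $O(W(L+\lambda)\lambda^5)$ and its depth is $O((L+\lambda)\lambda^2(D+\lambda^2))$.*

**Proof** Consider a path in either direction, numbered in the direction of travel. The equation for $m_{\psi_t\to Y_t}$ involves the preceding message on the path, and *side messages* sent by factors off the path.

The side messages are available when needed. In step 1 they come from the tops of paths at the next level. In step 2 they are upward messages, apart from the message sent by the parent of the path's top factor. That message was computed at the preceding level. After the downward run, every inbound message of each factor on the path is known, so the last call in step 2 can be made.

Fix the side messages at their computed values. Let $M_tz$ be the value of $m_{\psi_t\to Y_t}$ when the preceding message is replaced by z. For t = 1, multiply z into the evidence at $Y_0$. Then $M_t$ is a nonnegative matrix, and a product with it costs one call.

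Assume inductively that all messages computed so far are β-consistent. The vector $M_t\cdots M_{a+1}\mathbf 1$ is the value obtained for $m_{\psi_t\to Y_t}$, from the computed side messages, in the model with $\psi_a$ deleted. When a = 0, nothing is deleted. The true side messages are unaffected by this deletion.

By Lemma 7.1, this vector is $\approx_{n\beta}$ a true message of that model. Its range is therefore at most L + 1. Theorem 6.1 applies with failure probability δ/(2n), and returns β-consistent messages along the path. The messages from the last call in step 2 satisfy their equations exactly.

There are at most 2n runs of ChainProbe, so all succeed with probability at least 1 − δ. By Lemma 7.1, each product in step 3 is then within $e^{\pm n\beta}=e^{\pm\epsilon/2}$ of $Z\,\mathbf P(x_i)$. Summing and normalizing give the claimed accuracy.

Each factor takes part in two runs of ChainProbe, and there are O(λ) levels. The decomposition takes O(N log N) work and O(log N) depth by the Euler tour technique (Tarjan and Vishkin, 1985). The products of side messages are obtained by keeping, at each variable, the product of its known inbound messages and dividing out those to be omitted. These costs are dominated by those in Theorem 6.1. ■

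From now on, $\tilde O$ hides powers of λ. On p processors, the calls take the time of $\tilde O(L(n/p+1))$ message computations. This does not contradict the bound of Gonzalez et al. (2009), since Algorithm 3 is not a schedule of ordinary updates.

To see the size of the separation, take the chains of Theorem 4.1 with $A=24n^2$ and fixed ε and δ. Algorithm 3 uses polylog(n) rounds and polylog(n) calls per factor. A deterministic algorithm needs n rounds even with n calls per factor.

**Termination.** One more call per factor tests whether every message is β-consistent. If so, Lemma 7.1 certifies the output, whatever the value of L. We may therefore start with L = 1, and restart with L doubled whenever the test fails or a vector that should be positive is not. This version needs no advance knowledge of L, and every answer it returns has the stated accuracy.

## 8. Shared and Distributed Memory Consequences

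Theorem 7.2 places no restriction on how a call is implemented. We give three uses of this freedom, each with accuracy $e^{\pm\epsilon}$ and failure probability δ.

### 8.1 Fast Message Routines

Many applications depend on messages that cost far less than the size of the factor table (Felzenszwalb and Huttenlocher, 2006). Algorithm 3 preserves these savings.

**Corollary 8.1 (Convolution Chains)** *Let A be a power of two. Suppose each factor of a chain has the form $\kappa_t(x-y\bmod A)$, where $\kappa_t$ is positive with range at most L, and L ≥ 1. For arbitrary evidence, all marginals can be computed with $\tilde O(LnA)$ work and $\tilde O(L)$ depth.*

**Proof** The fast Fourier transform gives W = O(nA log A) and D = O(log A). Apply Theorem 7.2. ■

Writing down the factor tables would already take $nA^2$ operations.

### 8.2 Junction Trees

**Corollary 8.2 (Cyclic Models)** *Consider a connected, possibly cyclic model with at most q states per variable. Suppose each variable occurs in at most Δ factors, counting unary ones, and each factor is positive with $\max\psi/\min\psi\le e^J$, where J ≥ 1. Suppose we are given the tables of a junction tree with n cliques, each of at most w variables. Then Z and all clique marginals can be computed with work $\Delta J\,nq^w\,\mathrm{poly}(\Lambda)$ and depth $\Delta J\,\mathrm{poly}(\Lambda)$, where $\Lambda=w\log q+\log(n\Delta J/(\epsilon\delta))$.*

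**Proof** The case n = 1 is immediate. Otherwise, create one variable for each separator and one for the joint state of each clique. Each clique becomes a factor, equal to its table times the indicator that its neighboring variables agree. This factor graph is a tree. Prefix and suffix products give $W=O(nq^w)$ and D = O(Λ).

By the running intersection property, a message to a variable with scope S is the product of the original factors on the sending side, summed over the variables on that side outside S. This remains true after a clique is deleted. At most wΔ of those factors involve S, so the range is at most wΔJ. Apply Theorem 7.2. ■

Observed variables can be substituted before the junction tree is built. For bounded ΔJ, the work matches the sequential bound $nq^w$ up to polylogarithmic factors, in place of the $nq^{3w}$ of Pennock (1998).

### 8.3 Distributed Memory

The ChainSplash algorithm of Gonzalez et al. (2009) gives each processor a block of a chain and alternates local sweeps with exchanges. It uses about $1+\tau_\epsilon p/n$ exchanges. Applying the same sweeps to probes removes the dependence on $\tau_\epsilon$.

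**Corollary 8.3 (Distributed Chains)** *Suppose a chain with A states per variable and range at most L, where L ≥ 1, is divided into consecutive blocks on processors that can send point-to-point messages. All marginals can be computed in $\tilde O(L)$ communication rounds. Each processor performs $\tilde O(L)$ local forward-backward sweeps, and sends and receives $\tilde O(LA)$ numbers.*

**Proof** Regard each block as one factor, with its interior variables summed out. A call is then one local sweep in each direction. The resulting chain has range at most L, since deleting a block has the same effect on the remaining messages as deleting its first or last factor. Root it at one end and run Algorithm 3.

Let the owner of each factor store the vectors and tables with that factor's index. In an application of Correct, residuals require vectors from a neighbor. In step 3, each processor sends K pairs of tables at most once and receives them at most ℓ times. In step 4, it receives one vector and sends at most ℓ. One application therefore takes O(ℓ) communication rounds and O(KℓA) numbers per processor.

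A last sweep from the boundary messages gives the interior marginals. Lemma 7.1 bounds their error. ■

## 9. Conclusion

The distance that information travels limits every schedule of message updates. On large alphabets it also limits every deterministic algorithm that makes few message computations. With random probes, the sequential cost on acyclic models is instead bounded by the logarithm of the dynamic range, up to polylogarithmic factors.

Our results are asymptotic and assume exact arithmetic. We have not optimized the logarithmic factors or run experiments. Cyclic models are covered only through junction trees.

The main open question is the dependence on L, which excludes general hard constraints. For a chain with zero-one factors, deciding whether Z > 0 is reachability in a layered directed graph. We know of no algorithm for that problem with nearly linear work and polylogarithmic depth; see Ashvinkumar et al. (2026) for recent progress on directed reachability.
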